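# Confounding-Robust Expert Panels: Minimax Policies Beyond Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

A deferral system trained on confounded logs either acts on an instance or hands it to one human expert. We ask what can be guaranteed if the system may poll several experts, although the logs contain only one opinion per instance. We work under the marginal sensitivity model with conditionally independent opinions. For any number of treatments, a panel can come arbitrarily close to the worst-case regret of an oracle that observes the hidden confounder and knows the true causal model. For two treatments we find the minimax rule in closed form. When a panel guarantees more against the human policy than one opinion does, the optimal rule multiplies the experts' unobserved propensity by a constant. This rule can certify an improvement where no policy using at most one opinion can. Outside countably many sensitivity levels it is the unique optimum, and coming within $\varepsilon$ of its value takes $\Theta(1/\varepsilon)$ opinions on average and a maximum panel size of $\Theta(1/\varepsilon^2)$. One sequential procedure attains both rates.

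## 1 Introduction

Decision policies are often learned from records of human decisions, and the humans usually knew things that the records omit. Gao and Yin (2023) turn this difficulty into a resource. They bound the hidden confounding with the marginal sensitivity model (MSM) and learn when to defer to an expert, who can still see the missing information. Deferral is a safe option because the logs identify its risk.

Consider a bank whose approved loans are profitable on average. Its officers interview applicants, so the rejected applicants may be much worse than their files suggest. Once the confounding bound is large enough, a robust system will neither approve everyone nor overturn rejections at random. It defers, and certifies no gain over the officers. Yet the bank has several officers and could ask another one. The logs seem to say nothing about this option, since no past applicant was seen twice.

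In this paper, we show that the logs do support such a decision. When the MSM is imposed on everything the experts see, it bounds the true propensity away from zero and one, so experts must sometimes disagree about the same instance. A panel can use this disagreement to approve *more applicants of exactly the kind that the officers already approve*. The logs say how such applicants perform.

Our contributions are as follows. We determine the minimax regret over all ways of polling experts, for any number of treatments, and show that it equals the worst-case regret of an oracle. For two treatments we give the optimal rule and an exact condition under which it beats every one-opinion policy. We then give a polling algorithm and prove that its use of experts is optimal up to constants. The results concern the population problem, in which the distribution of the logs is known.

## 2 Related Work

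Our question connects robust policy learning with the simulation of one coin from another.

**Policy Learning under Confounding.** The MSM is due to Tan (2006), and Dorn and Guo (2023) derived its sharp bounds, which we use. Kallus and Zhou (2021) and Hess et al. (2025) learn robust policies from covariates alone. Gao and Yin (2023), Ghoummaid and Shalit (2024) and Li et al. (2026) study deferral under hidden confounding. A broader class of policies sees one expert's proposal and may override it (Stensrud, Laurendeau, and Sarvet 2024; Levis et al. 2024). We compare panels with the exact optimum of this broader class, so the gaps we find cannot be closed by sharper bounds or better estimators.

**Incremental Interventions and Multiple Experts.** Incremental interventions tilt the *nominal* propensity (Kennedy 2019). Levis et al. (2024) and Shen, Bacak, and Kennedy (2026) analyze their sensitivity to confounding. Our rules transform the *true* propensity, which is never observed. Deferral to multiple experts has been studied with labeled data (Verma, Barrejón, and Nalisnick 2023). Auerbach and Sobel (2026) study agreement between agents when each case has only one agent.

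**Bernoulli Factories.** A Bernoulli factory uses flips of a coin with unknown bias $p$ to flip a coin with bias $g(p)$ (Keane and O'Brien 1994; Nacu and Peres 2005). Huber (2016) showed that exact simulation of $Cp$ on $\{Cp\le 1-\varepsilon\}$ costs $\Theta(1/\varepsilon)$ flips for fixed $C>1$. His algorithm could implement our two-treatment rule with the same expected rate. His lower bound assumes exact simulation, whereas ours assumes only nearly optimal regret. Our algorithm borrows the device of comparing one uniform variable with shrinking intervals (Łatuszyński et al. 2011). Splitting a probability vector into extreme points is also a familiar idea (Blackwell 1953; Kairouz, Oh, and Viswanath 2016; Niazadeh, Paes Leme, and Schneider 2021).

## 3 Confounding-Robust Panel Policy

### 3.1 Problem Setup

We condition on the observed covariates $X=x$ and suppress $x$. Guarantees at each $x$ average to a guarantee for the population. There are $m\ge2$ treatments, with potential risks $Y(t)\in[-B,B]$ for $t=0,\dots,m-1$. The logs identify the nominal propensities $e_t=P(T=t)>0$ and the laws $F_t$ of $Y$ given $T=t$, whose means are $\mu_t$.

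A *model* $Q$ specifies the joint law of the potential risks and a hidden variable $U$. It also specifies the true propensity $p=p(U)$, a point in the probability simplex $\Delta$. Experts are drawn at random from a large pool and do not confer, so $p_t$ is the share of the pool that would choose $t$. Formally, given $U$ and the potential risks, the opinions $T_1,T_2,\dots$ are i.i.d. with law $p$. The model matches the logs if

$$\mathbb E\big[p_t\,\mathbb I\{Y(t)\in\cdot\}\big]=e_tF_t\qquad\text{for all }t. \tag{1}$$

The probabilities whose odds are within a factor $\Gamma$ of the nominal odds form the interval

$$I_t(\Gamma)=\Big[\frac{e_t}{e_t+\Gamma(1-e_t)},\ \frac{\Gamma e_t}{\Gamma e_t+1-e_t}\Big].$$

Fix $1<\Gamma\le\Lambda<\infty$.

**Assumption 1 (Marginal Sensitivity Model).** $P(T_1=t\mid Y(t))\in I_t(\Gamma)$ for all $t$.

**Assumption 2 (Bounded Agreement).** $p_t\in I_t(\Lambda)$ for all $t$.

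Let $\mathcal Q$ be the class of models satisfying (1) and both assumptions. Assumption 1 is the one used by Gao and Yin. When $\Lambda=\Gamma$, it follows from Assumption 2, which is then the usual MSM stated in terms of $U$. Taking $\Lambda>\Gamma$ lets the experts also share information that is unrelated to the outcome.

Some restriction on agreement is necessary: if experts are always unanimous, a second opinion is worthless. Assumption 2 involves only opinions, so it can be examined by showing instances to several experts, without observing outcomes.

### 3.2 Our Method: Polling with Unobserved Confounding

A *panel* is a randomized procedure that requests opinions sequentially, stops after an almost surely finite number $N\ge0$, and chooses a treatment. Its *response* $g(p)\in\Delta$ is the law of that treatment given $p$. Algorithmic policies, deferral policies and override rules are panels with $N\le1$.

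The baseline $b(p)$ is either the human policy, $b(p)=p$, or a fixed algorithmic policy, $b(p)=\pi_c$. For any measurable response, define the regret and the worst-case regret by

$$R_Q(g)=\mathbb E_Q\sum_t\big(g_t(p)-b_t(p)\big)Y(t),\qquad \bar R(g)=\sup_{Q\in\mathcal Q}R_Q(g).$$

Consultation costs are added in Corollary 4.1.

Our benchmark is an oracle that knows $Q$ and observes $U$. Its regret and worst-case regret are

$$O_Q=\mathbb E_Q\min_t\mathbb E_Q[Y(t)\mid U]-\mathbb E_Q\sum_tb_t(p)Y(t),\qquad V^*=\sup_{Q\in\mathcal Q}O_Q.$$

Conditioning on $U$ shows that every response satisfies

$$R_Q(g)\ge O_Q,\qquad \bar R(g)\ge V^*. \tag{2}$$

Assumption 2 confines $p$ to a polytope $\mathcal P\subset\Delta$ with vertex set $\mathcal V$. Triangulate $\mathcal P$ without adding vertices, and let $\lambda_v(p)$ be the barycentric coordinates. They are continuous, piecewise affine and nonnegative, with $\sum_v\lambda_v(p)=1$ and $\sum_v\lambda_v(p)v=p$. Given treatment distributions $\gamma=(\gamma_v)\in\Delta^{\mathcal V}$, put

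$$g_\gamma(p)=\sum_v\lambda_v(p)\gamma_v.$$

Let $\mathcal Q_{\mathcal V}\subset\mathcal Q$ consist of the models with $U=p\in\mathcal V$. Our target response is $g^*=g_{\gamma^*}$, where

$$\gamma^*\in\arg\min_{\gamma}\max_{Q\in\mathcal Q_{\mathcal V}}R_Q(g_\gamma). \tag{3}$$

This is a finite-dimensional convex minimization.

With two treatments we write $p=p_1$, $g=g_1$, $e=e_1$ and $[\ell,u]=I_1(\Lambda)$. The responses $g_\gamma$ are then the affine maps from $[\ell,u]$ into $[0,1]$. One opinion produces only the affine maps that send all of $[0,1]$ into $[0,1]$. An important member of the larger class is the *amplifier* $g(p)=p/u$.

### 3.3 An Illustrative Example

Let $e=1/2$ and $\Gamma=\Lambda=4$, so that $p\in[0.2,0.8]$. Rejecting a loan has risk $0$. An approved loan has risk $-1$ if repaid and $+1$ otherwise, and 85% of the approved loans were repaid. The human risk is $-0.35$.

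The default rate among rejected applicants could be as high as $4\times15\%=60\%$, so overturning rejections is unsafe. The amplifier instead approves each applicant with $1.25$ times the probability that a single officer would. Its risk is

$$1.25\,\mathbb E[pY(1)]=-0.4375$$

in *every* model in $\mathcal Q$. It makes 25% more loans at the same default rate.

### 3.4 Implementation

It remains to realize a response without knowing $p$. Extend $g^*$ to $\Delta$ by Euclidean projection onto $\mathcal P$. The extension is Lipschitz.

For any Lipschitz $g:\Delta\to\Delta$, let $S_t=g_0+\dots+g_t$ for $0\le t\le m-2$. Choose $L>0$ with $|S_t(p)-S_t(p')|\le L\|p-p'\|_\infty$ for all $t,p,p'$.

> **Algorithm 1: Random-Quota Panel**
>
> **Input:** response $g$, constant $L$, integer $J\ge0$.
>
> 1. Draw $Z$ uniformly from $(0,1)$. Define $A(p')=\#\{t:S_t(p')<Z\}$.
> 2. For $j=0,\dots,J$:
>    - Collect opinions until there are $4^j$ in total. Let $\hat p_j$ be their empirical distribution.
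>    - If $\min_t|Z-S_t(\hat p_j)|\ge L(J-j)2^{-j}$, stop and output $A(\hat p_j)$.

For the amplifier, the target decision is to treat when the pool's support exceeds a quota drawn uniformly from $(0,u)$. A single expert corresponds to a quota uniform on $(0,1)$, and a large majority vote to the fixed quota $1/2$.

**Theorem 1.** *For every $p\in\Delta$, Algorithm 1 satisfies $N\le4^J$ and $\mathbb E[N\mid p]\le1+16mL2^J$. Its response is within total variation distance $2m^2L2^{-J}$ of $g(p)$.*

All proofs are in the Supplementary Materials.

## 4 Theoretical Analysis

**Improvement Guarantees.** A panel sees neither $U$ nor $Q$. In the worst case it loses nothing by this.

**Theorem 2 (Panels match the oracle).** *For any $m$ and either baseline, $\bar R(g^*)=V^*$, and the supremum defining $V^*$ is attained. Consequently,*

$$\inf_{\text{panels}}\ \sup_{Q\in\mathcal Q}R_Q=\max_{Q\in\mathcal Q}O_Q.$$

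*Algorithm 1 has worst-case regret at most $V^*+\varepsilon$ using $O(1/\varepsilon)$ opinions on average and never more than $O(1/\varepsilon^2)$.*

Constants in asymptotic notation may depend on $m,B,\Gamma,\Lambda$ and the logged distribution. The theorem compares worst cases, and the oracle can do better in a particular model. It says that the prospect of measuring $U$ and running an unlimited randomized trial would not improve the guarantee that can be given from the logs.

**Corollary 2.1.** *Under the human baseline, following one expert is minimax among panels if and only if some $Q\in\mathcal Q$ has*

$$\mathbb E[Y(0)\mid U]=\dots=\mathbb E[Y(m-1)\mid U]\quad\text{almost surely.}$$

Thus deferral is unimprovable only when the logs cannot rule out that the decision is irrelevant to expected risk.

**Which Instances Need a Panel.** Let $m=2$ and $\tau=Y(1)-Y(0)$. Denote the effects on the treated and on the untreated by

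$$\alpha=\mathbb E[\tau\mid T_1=1],\qquad\beta=\mathbb E[\tau\mid T_1=0].$$

By Bayes' rule, Assumption 1 says that the law of $Y(t)$ given $T_1=1-t$ has a density $\omega_t\in[1/\Gamma,\Gamma]$ with respect to $F_t$. Hence

$$\alpha=\mu_1-\int y\,\omega_0\,dF_0,\qquad \beta=\int y\,\omega_1\,dF_1-\mu_0. \tag{4}$$

As the densities vary, these quantities range over intervals $[\alpha^-,\alpha^+]$ and $[\beta^-,\beta^+]$. Both contain $\delta=\mu_1-\mu_0$. The endpoints are attained by giving weight $\Gamma$ to the lowest or highest $1/(1+\Gamma)$ fraction of $F_t$ and weight $1/\Gamma$ to the rest (Dorn and Guo 2023).

Let $V_1$ be the minimax regret over panels with $N\le1$.

**Theorem 3 (Optimal routing).**

*(a) Under the human baseline, label the treatments so that $\delta\le0$. Then*

$$V_1=(1-e)\min\{0,\beta^+\},\qquad V^*=(1-e)\min\{0,\ \beta^+,\ \alpha^+/\Lambda\}.$$

*The three terms in $V^*$ are the worst-case regrets of deferring, always treating, and the amplifier. In particular, $V^*<V_1$ if and only if*

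$$\alpha^+<\min\{0,\Lambda\beta^+\}. \tag{5}$$

*(b) Under the never-treat baseline,*

$$V_1=e\min\{0,\alpha^+\}+(1-e)\min\{0,\beta^+\},$$

$$V^*=\min\Big\{0,\ \ e\alpha^++(1-e)\beta^+,\ \ \frac{e\alpha^+}{u},\ \ \frac{(1-e)\beta^+}{1-\ell}\Big\}.$$

*The four terms are the worst-case regrets of the responses $0$, $1$, $p/u$ and $(1-p)/(1-\ell)$.*

The natural case for deferral is $\alpha^+<0\le\beta^+$. Treatment certainly helps those whom the experts select, and it may harm the others. Deferral is then the best one-opinion policy under both baselines, but a panel strictly beats it for every finite $\Lambda$. Under the never-treat baseline, which Gao and Yin use in their experiments, the certified improvement is multiplied by

$$\frac1u=1+\frac{1-e}{\Lambda e}.$$

This factor is unbounded as treatment becomes rare. A strict gain requires very little polling.

**Corollary 3.1 (Appeals).** *Treat if the first expert recommends it. Otherwise draw $j$ uniformly from $\{1,\dots,k\}$, and treat if the next $j$ experts all recommend it, stopping at the first refusal. This panel uses fewer than two opinions on average. Its worst-case regret against the human policy is at most $e(\alpha^++2Bu^k)/k$, which is negative for large $k$ whenever $\alpha^+<0$.*

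**How Many Opinions Are Necessary.** Theorem 3 leaves open whether some other response is equally good and much cheaper to implement. The next result rules this out.

**Theorem 4 (Uniqueness and optimal polling).** *Let $m=2$, take the human baseline, and suppose (5) holds. If $\Lambda=\Gamma$, suppose also that the quantile function of $F_0$ is continuous at $1/(1+\Gamma)$.*

*(a) The amplifier is the only response on $[\ell,u]$ with $\bar R(g)=V^*$. No panel attains $V^*$ exactly.*

*(b) There are $\kappa,\varepsilon_0>0$ such that every panel with $\bar R\le V^*+\varepsilon$, where $0<\varepsilon\le\varepsilon_0$, satisfies $\mathbb E[N\mid p=u]\ge\kappa/\varepsilon$. If the panel never uses more than $k$ opinions, then $k\ge\kappa/\varepsilon^2$.*

For any $F_0$, the continuity condition excludes at most countably many values of $\Gamma$. Algorithm 1 matches both lower bounds at once.

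**Corollary 4.1.** *Under the conditions of Theorem 4, let each opinion cost $c$. As $c\to0$,*

$$\inf_{\text{panels}}\ \sup_{Q\in\mathcal Q}\big(R_Q+c\,\mathbb E_QN\big)=V^*+\Theta(c^{1/2}).$$

*If the panel size must be fixed in advance, the value is $V^*+\Theta(c^{1/3})$.*

## 5 Numerical Examples

The following comparisons are analytic and involve no simulation.

**Financial Lending.** In the example of Section 3.3, $\alpha^+=-0.7$ and $\beta^+=0.2$.

| Policy | Worst-case risk |
|---|---|
| Best algorithm (always approve) | $-0.25$ |
| Majority of three experts | at least $-0.332$ |
| Best one-opinion policy (defer) | $-0.35$ |
| Approve if either of two experts does | at most $-0.375$ |
| Amplifier | $-0.4375$ |
| Oracle | $-0.4375$ |

The two-expert rule has regret

$$\tfrac12\mathbb E[(1-p)Y(1)\mid T_1=1]\le\tfrac12(-0.85\cdot0.2+0.15\cdot0.8)=-0.025.$$

For the majority, take $p=0.2$ or $0.8$ with equal probability, and let the mean of $Y(1)$ be $-1$ or $-0.625$ respectively. This model matches the logs. The majority approves with probability $0.104$ or $0.896$, which gives risk $-0.332$. A majority of three therefore has a worse guarantee than one expert.

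**Three Medical Treatments.** Let risks be $0$ or $1$, with $e_t=1/3$, $\mu=(0.03,0.03,1)$ and $\Gamma=\Lambda=3$. Then $p_t\in[1/7,3/5]$. Poll until an expert proposes treatment $0$ or $1$, and follow that expert. This takes at most $2.5$ opinions on average and has risk

$$\mathbb E\,\frac{p_0Y(0)+p_1Y(1)}{1-p_2}\le\frac{0.02}{0.4}=0.05.$$

Now consider a model with $Y(2)\equiv1$ and two patient types of probability $0.07$ each. The first has $p=(1/7,9/35,3/5)$ and is the only type with $Y(0)=1$. The second has $p=(9/35,1/7,3/5)$ and is the only type with $Y(1)=1$. All other patients share the propensity that makes $\mathbb Ep_t=1/3$, approximately $(0.355,0.355,0.290)$. In this model the best action after each possible opinion gives total risk $0.01+0.01+0.042=0.062$. No one-opinion policy matches the panel.

## 6 Conclusion and Future Work

The sensitivity model that motivates deferral also shows how to improve on it. Polling attains the oracle's worst-case regret in the limit, and with two treatments we obtain the optimal rule and the order of its cost.

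The gains rely on conditionally independent opinions and on a valid agreement bound. They can also vanish: condition (5) requires $\alpha^+<\beta^+$, so the apparently better treatment must have the more uncertain outcome. Our lower bounds cover two treatments under the human baseline. Finite-sample learning, panels that use expert identities, and experts who confer are left for future work.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

The ideal action $A(p)$ has law $g(p)$. Define every $\hat p_j$ from one infinite sequence of opinions, independent of $Z$, and put $r_j=L(J-j)2^{-j}$.

Since $r_J=0$, the algorithm stops by stage $J$. It continues past stage $j$ only if $Z$ is within $r_j$ of some $S_t(\hat p_j)$, which has probability at most $2mr_j$. Therefore

$$\mathbb E[N\mid p]\le1+\sum_{j<J}4^{j+1}\cdot2mr_j\le1+8mL2^J\sum_{i\ge1}i2^{-i}=1+16mL2^J.$$

Suppose the algorithm stops at stage $j$ with $A(\hat p_j)\ne A(p)$. Then, for some $t$, $Z$ lies between $S_t(\hat p_j)$ and $S_t(p)$, at distance at least $r_j$ from the former. Given the opinions, this has probability at most $m(L\|\hat p_j-p\|_\infty-r_j)_+$.

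Hoeffding's inequality gives $P(\|\hat p_j-p\|_\infty>z2^{-j})\le2m\exp(-2z^2)$. Integrating this tail and summing over $i=J-j$, the output differs from $A(p)$ with probability at most

$$2m^2L2^{-J}\sum_{i\ge0}2^i\int_i^\infty\exp(-2z^2)\,dz.$$

The sum is at most $\sqrt{\pi/8}\sum_{i\ge0}2^i\exp(-2i^2)<1$. ∎

### A.2 Proofs of Theorem 2 and Corollary 2.1

Take $Q\in\mathcal Q$. Given $U$ and the potential risks, draw a vertex $v$ with probability $\lambda_v(p)$. Let $Q'$ be the model with the same potential risks, whose hidden variable and true propensity are both $v$.

Since $\sum_v\lambda_v(p)v=p$, the joint law of the first opinion and the potential risks is the same in $Q$ and $Q'$. That law determines (1), Assumption 1 and the baseline risk. Hence $Q'\in\mathcal Q_{\mathcal V}$. Since $g_\gamma(v)=\gamma_v$, we also have $R_Q(g_\gamma)=R_{Q'}(g_\gamma)$. It follows that

$$\bar R(g_\gamma)=\sup_{Q\in\mathcal Q_{\mathcal V}}R_Q(g_\gamma).$$

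View $\mathcal Q_{\mathcal V}$ as a set of laws on the compact space $\mathcal V\times[-B,B]^m$. It is nonempty, because the construction applies to the unconfounded model. Assumption 1 says that $\mathbb E[p_tf(Y(t))]\in\mathbb E[f(Y(t))]\cdot I_t(\Gamma)$ for every continuous $f\ge0$. This constraint and (1) are linear and weakly closed, so $\mathcal Q_{\mathcal V}$ is convex and weakly compact.

The arrays $z_{v,t}=\mathbb E_Q[\mathbb I\{p=v\}Y(t)]$, for $Q\in\mathcal Q_{\mathcal V}$, thus form a compact convex set in finite dimensions. Moreover,

$$R_Q(g_\gamma)=\sum_{v,t}\big(\gamma_{v,t}-b_t(v)\big)z_{v,t}$$

is affine in $\gamma$ and in $z$. By the minimax theorem,

$$\bar R(g^*)=\max_{Q\in\mathcal Q_{\mathcal V}}\min_\gamma R_Q(g_\gamma)=\max_{Q\in\mathcal Q_{\mathcal V}}O_Q\le V^*.$$

The second equality holds because $U=p$ in these models. Inequality (2) now gives $\bar R(g^*)=V^*$ and shows that the supremum is attained.

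By Theorem 1, running Algorithm 1 on $g^*$ adds at most $4Bm^2L2^{-J}$ to the regret in every model. Taking $2^J$ of order $1/\varepsilon$ completes the proof of Theorem 2.

For the corollary, put $\nu_t=\mathbb E[Y(t)\mid U]$. Under the human baseline,

$$O_Q=\mathbb E\sum_tp_t\big(\min_s\nu_s-\nu_t\big)\le0.$$

Every $p_t$ is positive, so equality holds exactly when all the $\nu_t$ agree almost surely. Deferral has regret $0$, so it is minimax exactly when $\max_QO_Q=0$. ∎

### A.3 Proofs of Theorem 3 and Corollary 3.1

**Lemma 1.** *For any probability densities $\omega_t\in[1/\Gamma,\Gamma]$ with respect to $F_t$, $t=0,1$, there is a model in $\mathcal Q$ that has these densities and $U=p\in\{\ell,u\}$. In it, $P(p=u)=w:=(e-\ell)/(u-\ell)$, and the laws $G_t^v$ of $Y(t)$ given $p=v$ are*

$$G_0^u=\frac{\Lambda\omega_0-1}{\Lambda-1}F_0,\quad G_0^\ell=\frac{\Lambda-\omega_0}{\Lambda-1}F_0,\quad G_1^u=\frac{\Lambda-\omega_1}{\Lambda-1}F_1,\quad G_1^\ell=\frac{\Lambda\omega_1-1}{\Lambda-1}F_1. \tag{6}$$

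*The effects $\tau_v=\mathbb E[\tau\mid p=v]$ are*

$$\tau_u=\frac{\Lambda\alpha-\beta}{\Lambda-1},\qquad\tau_\ell=\frac{\Lambda\beta-\alpha}{\Lambda-1}. \tag{7}$$

*Proof.* The measures in (6) are probability laws because $\Gamma\le\Lambda$. Make $Y(0)$ and $Y(1)$ independent given $p$. The choice of $w$ gives $\mathbb Ep=e$, and Bayes' rule gives

$$P(p=u\mid T_1=1)=\frac{\Lambda}{1+\Lambda},\qquad P(p=u\mid T_1=0)=\frac1{1+\Lambda}.$$

Mixing (6) with these weights shows that $Y(t)$ has law $F_t$ given $T_1=t$ and law $\omega_tF_t$ given $T_1=1-t$. So the model is in $\mathcal Q$. The same weights give $\alpha=(\Lambda\tau_u+\tau_\ell)/(1+\Lambda)$ and $\beta=(\tau_u+\Lambda\tau_\ell)/(1+\Lambda)$, which is (7). ∎

*Proof of Theorem 3.* By Lemma 1, every pair $(\alpha,\beta)\in[\alpha^-,\alpha^+]\times[\beta^-,\beta^+]$ occurs in a two-point model. In any model, an affine response $g(p)=ap+a'(1-p)$ satisfies

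$$\mathbb E[g(p)\tau]=ae\alpha+a'(1-e)\beta. \tag{8}$$

This is the regret against never treating. The regret against the human policy is (8) minus $e\alpha$.

Panels with $N\le1$ have exactly the affine responses with $a,a'\in[0,1]$. Their worst-case regret is $-(1-a)e\alpha^-+a'(1-e)\beta^+$ in (a), where $\alpha^-\le\delta\le0$. In (b) it is $ae\alpha^++a'(1-e)\beta^+$. Minimizing gives both formulas for $V_1$.

Equation (8) and the identity $e(1/u-1)=(1-e)/\Lambda$ give the stated worst-case regrets of the listed responses. By (2), $V^*$ is at most their minimum. For the reverse inequality, it suffices to find a two-point model in which one listed response is optimal for the oracle and incurs its worst-case regret. We use (7) in each case.

*Case 1: $\alpha^+\ge0$ and $\beta^+\ge0$.* Take $\alpha=\beta=\max\{\delta,0\}$. In (a), $\tau_u=\tau_\ell=0$, so deferral is optimal. In (b), $\tau_u=\tau_\ell\ge0$, so never treating is optimal.

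*Case 2: $\alpha^+<0$ and $\alpha^+\le\Lambda\beta^+$.* Take $(\alpha,\beta)=(\alpha^+,\alpha^+/\Lambda)$. This pair is feasible because $\delta\le\alpha^+<\alpha^+/\Lambda\le\beta^+$. Then $\tau_u<0=\tau_\ell$, so the amplifier is optimal in both (a) and (b).

*Case 3: the remaining case, in which $\beta^+<0$ and $\Lambda\beta^+<\alpha^+$.*

- In (a), take $(\min\{\alpha^+,\beta^+\},\beta^+)$. Both $\tau_u$ and $\tau_\ell$ are negative, so always treating is optimal.
- In (b), if $\Lambda\alpha^+<\beta^+$, take $(\alpha^+,\beta^+)$. Again both effects are negative.
- In (b), if $\beta^+\le\Lambda\alpha^+$, take $(\beta^+/\Lambda,\beta^+)$. This pair is feasible because $\delta\le\beta^+<\beta^+/\Lambda\le\alpha^+$. Then $\tau_\ell<0=\tau_u$, so $(1-p)/(1-\ell)$ is optimal. ∎

*Proof of Corollary 3.1.* The response is

$$p+\frac{1-p}{k}\sum_{j=1}^kp^j=p+\frac{p-p^{k+1}}k.$$

Its regret is $(e\alpha-\mathbb E[p^{k+1}\tau])/k$, and $|\mathbb E[p^{k+1}\tau]|\le2Bu^ke$. Given $p$, the expected number of opinions is at most $1+(1-p)\sum_{i=0}^{k-1}p^i<2$. ∎

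### A.4 Proofs of Theorem 4 and Corollary 4.1

The main step shows that nearly optimal regret forces a response to be close to the amplifier at every propensity.

**Lemma 2.** *Under the conditions of Theorem 4, for each $\xi>0$ there is $K_\xi>0$ with the following property. If $\varepsilon\ge0$ and $g:[\ell,u]\to[0,1]$ satisfies $\bar R(g)\le V^*+\varepsilon$, then*

$$|g(p)-p/u|\le\xi(u-p)+K_\xi\varepsilon\qquad\text{for all }p\in[\ell,u].$$

*Proof.* Put $h(p)=g(p)-p/u$.

*Step 1: the endpoints.* Let $\omega_0^+$ and $\omega_1^+$ be the quantile weights attaining $\alpha^+$ and $\beta^+$. For $\theta\in[0,1]$, let $Q_\theta$ be the model of Lemma 1 with $\omega_0=\omega_0^+$ and $\omega_1=1-\theta+\theta\omega_1^+$. In these models $\alpha=\alpha^+$, while $\beta$ moves linearly from $\delta$ to $\beta^+$.

By (5), $\delta<\alpha^+/\Lambda<\beta^+$. Thus $\tau_\ell<0$ in $Q_0$ and $\tau_\ell>0$ in $Q_1$. For some $\theta^*\in(0,1)$, the model $Q^*=Q_{\theta^*}$ has $\tau_u<0=\tau_\ell$, and $O_{Q^*}=V^*$ as in Case 2 above.

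The amplifier has regret $V^*$ in every $Q_\theta$, so in each of them

$$w\tau_uh(u)+(1-w)\tau_\ell h(\ell)\le\varepsilon.$$

Since $h(u)\le0$, the model $Q^*$ gives $|h(u)|=O(\varepsilon)$. The models $Q_0$ and $Q_1$ then give $|h(\ell)|=O(\varepsilon)$.

*Step 2: mass that can be moved.* From now on, $G_t^v$ denotes the conditional laws in $Q^*$. We claim that there is $\rho>0$ with the following property. For each sign $\sigma\in\{-1,1\}$ and each $\zeta>0$, there are $\eta>0$ and probability laws $H,H^u,H^\ell$, with means $y,y^u,y^\ell$, such that

$$\eta H\le wG_1^u,\quad\eta H\le(1-w)G_1^\ell,\quad\eta H^u\le wG_0^u,\quad\eta H^\ell\le(1-w)G_0^\ell, \tag{9}$$

$$\sigma(y-y^u)\ge\rho,\qquad|y^\ell-y^u|\le\zeta. \tag{10}$$

Moreover, $H^u=H^\ell$ if $\Lambda>\Gamma$.

For $\sigma=-1$, let $H$ and $H_0$ be the laws of $Y(1)$ and $Y(0)$ given $p=u$ in $Q^*$. For $\sigma=1$, let them be the laws given $p=\ell$ in $Q_1$. Write $y_0$ for the mean of $H_0$. Step 1 gives $\sigma(y-y_0)>0$ for both signs. Let $2\rho$ be the smaller of these two numbers.

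Since $\theta^*<1$, the density $\omega_1$ of $Q^*$ stays in a compact subinterval of $(1/\Lambda,\Lambda)$. By (6), both $G_1^u$ and $G_1^\ell$ dominate a positive multiple of $F_1$, whereas $H$ has bounded density with respect to $F_1$. The first two inequalities in (9) therefore hold for small $\eta$.

If $\Lambda>\Gamma$, then (6) shows that both $G_0^u$ and $G_0^\ell$ dominate a positive multiple of $F_0$, while $H_0$ has bounded density. Taking $H^u=H^\ell=H_0$ proves the claim.

If $\Lambda=\Gamma$, let $\varphi$ be the quantile function of $F_0$, and put $z=1/(1+\Gamma)$ and $q=\varphi(z)$. The law $\omega_0^+F_0$ is the image under $\varphi$ of the density equal to $\Gamma$ on $(0,z)$ and $1/\Gamma$ on $(z,1)$. By (6), $G_0^u$ and $G_0^\ell$ are the images of the uniform laws on $(0,z)$ and $(z,1)$. These two laws are the same in every $Q_\theta$. Hence $\sigma(y_0-q)\ge0$, and so $\sigma(y-q)\ge2\rho$.

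Let $H^u$ and $H^\ell$ be the images under $\varphi$ of the uniform laws on $(z-r,z)$ and $(z,z+r)$. By continuity of $\varphi$ at $z$, both means tend to $q$ as $r\to0$. A small $r$ gives (10), and a small $\eta$ then gives (9). This proves the claim.

*Step 3: an interior propensity.* Fix $s\in(0,1)$ and put

$$p_s=(1-s)u+s\ell,\qquad s'=\frac{s(1-\ell)}{1-p_s}\in(0,1).$$

Define a model $\tilde Q$ with $U=p\in\{\ell,p_s,u\}$ and conditionally independent potential risks by the following table.

| $v$ | $P(p=v,\ Y(1)\in\cdot)$ | $P(p=v,\ Y(0)\in\cdot)$ |
|---|---|---|
| $u$ | $wG_1^u-\eta(1-s)H$ | $wG_0^u-\eta(1-s)H^u$ |
| $\ell$ | $(1-w)G_1^\ell-\eta sH$ | $(1-w)G_0^\ell-\eta sH^\ell$ |
| $p_s$ | $\eta H$ | $\eta[(1-s')H^u+s'H^\ell]$ |

The entries are nonnegative by (9), and the two entries in each row have equal mass. Equation (1) for $t=1$ is preserved by the definition of $p_s$. For $t=0$ it is preserved because

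$$(1-p_s)s'=s(1-\ell),\qquad(1-p_s)(1-s')=(1-s)(1-u).$$

Assumption 2 holds, and it implies Assumption 1 if $\Lambda=\Gamma$. If $\Lambda>\Gamma$, then $H^u=H^\ell$, so the law of $(T_1,Y(t))$ is the same as in $Q^*$ for each $t$. Thus $\tilde Q\in\mathcal Q$ in both cases.

Let $d(p)=g(p)-p$, so that $|d|\le1$. Since $d-h$ is linear,

$$D:=d(p_s)-(1-s)d(u)-sd(\ell)=h(p_s)-(1-s)h(u)-sh(\ell).$$

Reading the means from the table gives

$$R_{\tilde Q}(g)-R_{Q^*}(g)=\eta D(y-y^u)-\eta(y^\ell-y^u)\big(s'd(p_s)-sd(\ell)\big).$$

The left side is at most $\varepsilon$, because $R_{Q^*}(g)\ge V^*$ by (2). Choose $\sigma$ with $\sigma D=|D|$. Using (10) and $s+s'\le2s/(1-u)$, we obtain

$$|D|\le\frac{\varepsilon}{\eta\rho}+\frac{2\zeta s}{\rho(1-u)}.$$

Here $\eta$ can be taken to be the smaller of its values for the two signs, so it depends on neither $s$ nor $g$. Now $s=(u-p_s)/(u-\ell)$. Choosing $\zeta=\xi\rho(1-u)(u-\ell)/2$ and applying Step 1 proves the lemma. ∎

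*Proof of Theorem 4(a).* Apply Lemma 2 with $\varepsilon=0$ and let $\xi\to0$. This gives $g(p)=p/u$.

A panel with this response would choose treatment $0$ with positive probability at $p=\ell$, and hence after some particular finite sequence of opinions. That sequence also has positive probability at $p=u$, which contradicts $g(u)=1$. ∎

*Proof of Theorem 4(b).* Let $f=1-g$. Apply Lemma 2 with $\xi=1/(2u)$ and write $K=K_\xi$. Then

$$\frac{u-p}{2u}-K\varepsilon\le f(p)\le\frac{3(u-p)}{2u}+K\varepsilon. \tag{11}$$

Choose $\varepsilon_0$ so that $60uK\varepsilon_0\le u-\ell$.

*Expected size.* Put $p'=u-10uK\varepsilon$. By (11), $f(u)\le K\varepsilon$ and $f(p')\ge4K\varepsilon$.

Let $\mathrm{kl}$ denote Bernoulli relative entropy. We use the change-of-measure inequality for sequential experiments (Kaufmann, Cappé, and Garivier 2016, Lemma 1). For an almost surely finite stopping time $N$ and an event $\mathcal E$ determined by that time, it states that

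$$\mathbb E_u[N]\,\mathrm{kl}(u,p')\ge\mathrm{kl}\big(P_u(\mathcal E),P_{p'}(\mathcal E)\big),$$

where subscripts give the value of $p$.

Take $\mathcal E$ to be the choice of treatment $0$. Relative entropy dominates squared Hellinger distance, so the right side is at least $(\sqrt{f(p')}-\sqrt{f(u)})^2\ge K\varepsilon$. Also,

$$\mathrm{kl}(u,p')\le\frac{(u-p')^2}{p'(1-p')}\le\frac{100K^2\varepsilon^2}{\ell(1-u)}.$$

Therefore $\mathbb E_u[N]\ge\ell(1-u)/(100K\varepsilon)$.

*Maximum size.* If $N\le k$, we may collect $k$ opinions and ignore the unused ones. Hence

$$f(p)=\sum_{j=0}^ka_jp^j(1-p)^{k-j},\qquad a_j\ge0.$$

Let $M=\max\{\ell^{-2},(1-u)^{-2}\}$. On $[\ell,u]$, the logarithm of each nonzero summand has second derivative at least $-kM$. Sums of log-convex functions are log-convex, so $f(p)\exp(kMp^2/2)$ is log-convex. For $r=30uK\varepsilon$, this gives

$$f(u-r)^2\le f(u)\,f(u-2r)\exp(kMr^2).$$

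By (11), $f(u-r)\ge14K\varepsilon$, $f(u)\le K\varepsilon$ and $f(u-2r)\le91K\varepsilon$. Thus $\exp(kMr^2)\ge196/91>2$, and

$$k\ge\frac{\log2}{900MK^2\varepsilon^2}.\qquad ∎$$

*Proof of Corollary 4.1.* Including consultation costs, Algorithm 1 exceeds $V^*$ by $O(2^{-J}+c2^J)$. If it always collects all $4^J$ opinions, the excess is $O(2^{-J}+c4^J)$. Taking $2^J$ of order $c^{-1/2}$ or $c^{-1/3}$, respectively, gives the upper bounds.

Conversely, suppose a panel has $\sup_Q(R_Q+c\,\mathbb E_QN)\le V^*+\varepsilon$ with $0<\varepsilon\le\varepsilon_0$. Then Theorem 4(b) applies. In the model $Q^*$ the regret is at least $V^*$ and $P(p=u)=w$, so

$$\varepsilon\ge c\,\mathbb E_{Q^*}N\ge cw\kappa/\varepsilon.$$

For a panel of fixed size $k$, the same argument gives $\varepsilon\ge ck\ge c\kappa/\varepsilon^2$. These are the two lower bounds. ∎
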